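# Learning Minimal Latent Directed Information Graphs with Cycles and Feedback

Claude

*Autonomous unpublished manuscript*

**Etesami, Kiyavash, and Coleman proved that a latent polytree can be recovered from discrepancies between its observed nodes if each hidden node has at least two children. We remove the tree assumption. For a network of depth $\delta$, it suffices that every cycle through a hidden node be longer than $6\delta$. Feedback is allowed, as are short cycles of observed nodes. The threshold is exact: at length $6\delta$, even the full observed distribution can fail to identify the network. We also find the largest class of acyclic graphs that contains the polytrees, is closed under hiding nodes, and can be learned from an arbitrary discrepancy matrix. For polytrees with bounded lags, our algorithm needs only logarithmically many time steps.**

## 1 Introduction

A directed information graph has one node for each process of a stochastic system and one arrow for each direct causal influence (Quinn, Kiyavash, & Coleman, 2015). When some processes are hidden, a learner must find out how many there are and how they are connected.

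Etesami, Kiyavash, and Coleman (2016), henceforth EKC, solved this problem for polytrees without a parametric model. Their theorem 4 states that a discrepancy matrix on the observed nodes determines a polytree whose hidden nodes have at least two children. Their theorem 5 obtains such a matrix from the times at which processes become dependent. A polytree, however, has no feedback and no parallel routes.

We extend these results in three ways.

1. **An exact threshold for graphs with cycles.** Suppose that every arrow begins a directed path of length at most $\delta$ to an observed node. We recover the network in polynomial time if no hidden node lies on a cycle of length at most $6\delta$ (theorem 1). For every $\delta$, allowing cycles of length $6\delta$ makes recovery impossible, even with unit lags (theorem 4).
2. **The largest class for the original input.** With the input of EKC unchanged, their theorem 4 holds for a class of acyclic graphs having up to $\binom m2$ hidden nodes for $m$ observed ones. No other graph can be added if the class is to remain closed under hiding nodes (theorem 2).
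3. **Fewer samples.** For a natural family of polytree models, the sample guarantee improves from exponential to polynomial in $m$ (corollary 2).

Section 2 reviews earlier work, and sections 3 and 4 set up the model. Section 5 gives the recovery results, section 6 connects them to observed distributions, and section 7 treats finite samples. The longer proofs are in the appendixes.

## 2 Related Work

Several later results on exact latent recovery retain a tree hypothesis. Sepehr and Materassi (2019) learn polytrees of random variables under degree conditions. Salehkaleybar, Etesami, Kiyavash, and Zhang (2018) study autoregressive models with an acyclic latent part, and their uniqueness results concern trees. Cycles and latent variables have recently been treated together in linear models (Dai, Albrecht, Spirtes, & Zhang, 2026; Khorasani, Najar, Salehkaleybar, & Kiyavash, 2026). We assume no functional form.

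The closest precedent for theorem 1 is Anandkumar and Valluvan (2013). They learn undirected latent models whose girth is large relative to their depth, assuming correlation decay. We need no decay, constrain only the cycles through hidden nodes, and obtain the exact threshold. The use of depth to confine a learner to nearby nodes goes back to Erdős, Steel, Székely, and Warnow (1999).

Hidden common causes correspond to cliques in a dependence graph (Textor, Idelberger, & Liśkiewicz, 2015; Markham & Grosse-Wentrup, 2020). We apply this correspondence to initial segments of processes. We select the cliques by a rule from the clique cover literature, which looks for an edge lying in only one maximal clique (Gramm, Guo, Hüffner, & Niedermeier, 2009). Our lower bound uses the finite groups of Otto (2012).

Theorem 2 builds on weak hierarchies (Bandelt & Dress, 1989). Its reconstruction formula adapts the two-balls of Diatta and Fichet (1994) to asymmetric data and multiple roots. Hellmuth, Lindeberg, and Moulton (2026) reconstruct weak hierarchies, and larger classes, from the exact ancestor order among least common ancestors. A discrepancy does not supply that order, because it may rank incomparable ancestors arbitrarily.

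## 3 Preliminary

**3.1 Networks.** A *network* $G$ consists of a finite directed graph $(V,E)$ without loops, a set $O\subseteq V$ of $m$ observed nodes, and an integer lag $\ell(w,v)\ge1$ on each arrow $w\to v$. Nodes outside $O$ are hidden. Opposite arrows are allowed. Isomorphisms fix $O$ pointwise and preserve arrows and lags.

A *walk* may traverse arrows in either direction, and its length is the sum of their lags. A *path* is a walk with no repeated node. A *cycle* is a closed walk through at least three nodes, none repeated. Thus a cycle need not be directed, and two opposite arrows do not form one.

Let $d(w,v)$ be the least length of a directed path from $w$ to $v$, or $\infty$ if there is none. "Shortest path" always refers to directed paths. An arrow is *redundant* if another directed path from its tail to its head is no longer than it. Polytrees have no redundant arrows, and neither do networks with equal lags.

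**3.2 Generative Models.** Each node $v$ carries a process $(X_{v,1},\dots,X_{v,n})$. Write $X_v^t$ for its first $t$ variables, an empty list if $t\le0$. The system *follows* $G$ if its law is

$$
\prod_{t=1}^n\prod_{v\in V}P\Big(X_{v,t}\ \Big|\ X_v^{t-1},\ \big(X_w^{t-\ell(w,v)}\big)_{w\to v}\Big). \tag{3.1}
$$

A positive, strictly causal system, as assumed by EKC, follows its directed information graph. The lags record how long each influence takes to arrive. As in EKC, the processes are observed from their common starting time.

## 4 Minimal Latent Graphs

**Definition 1.** *A network has depth at most $\delta$ if every arrow is the first arrow of a directed path of length at most $\delta$ that ends in $O$.*

**Definition 2.** *The class $\mathcal G(\delta,g)$ consists of the networks without redundant arrows such that:*

1. *every hidden node has at least two children;*
2. *the depth is at most $\delta$;*
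3. *every cycle through a hidden node has length at least $g$.*

Condition 1 is the learnability condition of EKC. We call a polytree that satisfies it *learnable*.

**Example 1.** Every fully observed directed graph with unit lags belongs to $\mathcal G(1,\infty)$. A directed ring of $k\ge3$ hidden nodes, each with its own observed child, belongs to $\mathcal G(2,k)$ when the lags are one.

**4.1 Some Properties of Minimal Latent Graphs.**

**Lemma 1.** *A learnable polytree with lags at most $\Lambda$ belongs to $\mathcal G(\delta,\infty)$ for $\delta=\Lambda(1+\lfloor\log_2m\rfloor)$.*

**Proof.** The children of a hidden node have disjoint, nonempty sets of observed descendants, where a node counts as its own descendant. Moving to the child with the smallest set at least halves the count. From the head of any arrow, we therefore reach $O$ within $\lfloor\log_2m\rfloor$ steps. ∎

**Definition 3.** *Observed nodes $(a,b)$ form a fork at a hidden node $h$ if $d(h,a),d(h,b)\le\delta$ and there are shortest paths from $h$ to $a$ and to $b$ with different first arrows.*

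**Lemma 2.** *Let $h$ be a hidden node of $G\in\mathcal G(\delta,6\delta+1)$.*

*(a) Some observed $a$ has $d(h,a)\le\delta$, and every such $a$ belongs to a fork $(a,b)$ at $h$.*

*(b) For a fork $(a,b)$ at $h$, every walk from $a$ to $b$ of length at most $6\delta-d(h,a)-d(h,b)$ visits $h$.*

*(c) For a fork $(a,b)$ at $h$, suppose that nodes $x,y,c$ satisfy $d(x,a)\le d(h,a)$, $d(y,b)\le d(h,b)$, and*

$$
d(h,a)+d(x,a)+d(x,c)+d(y,c)\le4\delta .
$$

*Then $d(h,c)\le\max\{d(x,c),d(y,c)\}$.*

The proof is in appendix A.

## 5 Recovery of Latent Graphs

The discrepancy of EKC measures the distance to $u$ from its common ancestor with $v$. If $u$ and $v$ lie on a feedback loop, this distance is zero in both directions. We therefore restrict attention to ancestors that are close to $v$.

**Definition 4.** *The truncated discrepancy of $u,v\in O$ is*

$$
\gamma_t(u,v)=\min\{d(w,u): w\in V,\ d(w,v)\le t\}.
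$$

*A probe is a pair $(u,s)$ with center $u\in O$ and integer radius $s\ge0$. Its ball is $B(u,s)=\{w:d(w,u)\le s\}$. Probes $(u,s)$ and $(v,t)$ are linked if their balls meet, or equivalently if $\gamma_t(u,v)\le s$.*

Probes with the same center are always linked. Section 6 shows how pairwise independence tests supply the other links.

**Theorem 1.** *Let $G\in\mathcal G(\delta,6\delta+1)$ have lags at most $\Lambda\le\delta$. Given $\delta$, $\Lambda$, and the links among probes of radius at most $\delta+\Lambda$, algorithm 1 recovers $G$, including its lags, in time polynomial in $m$ and $\delta$. Moreover, no network of any kind with the same links has fewer hidden nodes.*

The proof is in appendix B. Since no lag exceeds the depth, one can always take $\Lambda=\delta$.

**5.1 Structure Recovery Algorithm.** Let $\Omega$ be the set of probes of radius at most $\delta$. For linked $\alpha,\beta\in\Omega$, possibly equal, let $N(\alpha,\beta)$ be the set of probes in $\Omega$ linked to both. A *clique* is a set of pairwise linked probes.

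**Algorithm 1.**

1. Create one node for each distinct set $N(\alpha,\beta)$ that is a clique. Give the label $u$ to the set containing $(u,0)$.
2. For distinct nodes $K,K'$ and each $1\le k\le\Lambda$, insert an arrow $K\to K'$ of lag $k$ if both of the following hold:
   - (i) some $(a,p)\in K'$ has $p+k\le\delta$;
   - (ii) for every $(b,q)\in K'$, the probe $(b,q+k)$ is linked to every probe in $K$.
3. Compute the directed distances $\hat d$ in the resulting graph.
4. For $K\ne K'$, output $K\to K'$ with lag $\hat d(K,K')$ if this distance is finite and is smaller than $\hat d(K,J)+\hat d(J,K')$ for every other node $J$.

Suppose that a network has redundant arrows but meets the other hypotheses. Each such arrow lies on a cycle of length at most $2\delta$, so it joins two observed nodes. The proof shows that the algorithm still returns all nodes and all other arrows.

**5.2 Recovery from an Arbitrary Discrepancy Matrix.** Theorem 4 of EKC uses only the order of the entries within each row of the matrix. We now determine how far this information reaches. In this subsection, graphs are directed acyclic graphs (DAGs) without lags.

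Write $w\succeq v$ if $w$ is an ancestor of $v$, allowing $w=v$. A *least common ancestor* (LCA) of a set is a minimal common ancestor. Following Lindeberg and Hellmuth (2025), we keep only nodes that are LCAs. Call a DAG *reduced* if it is the Hasse diagram of $\succeq$ and every node is an LCA of a nonempty subset of $O$.

For nonempty $O'\subseteq O$, the *restriction* to $O'$ is the Hasse diagram on the LCAs of nonempty subsets of $O'$, with observed set $O'$. It describes the effect of hiding $O\setminus O'$.

**Definition 5.** *A discrepancy on a DAG is a matrix*

$$
\gamma(u,v)=\min\{f_u(w):w\succeq u,\ w\succeq v\},\qquad u,v\in O,
$$

*where $\min\emptyset=\infty$ and each $f_u$ is a strictly increasing real function on the ancestors of $u$, with $f_u(u)=0$.*

Every discrepancy in the sense of definition 7 of EKC has this form: take $f_u(w)=\gamma(u,w)$ and replace negative entries by $\infty$.

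**Definition 6.** *Let $\mathcal T$ be the class of reduced DAGs such that:*

1. *any two observed nodes $u,v$ have at most one LCA, written $u\vee v$;*
2. *whenever $u\vee v$, $u\vee x$, and $v\vee x$ exist for $u,v,x\in O$, one of them is an ancestor of all of $u,v,x$.*

**Theorem 2.** *(a) Any discrepancy on $G\in\mathcal T$ determines $G$. Specifically, $G$ is the Hasse diagram, under inclusion, of the sets*

$$
C(u,v)=\{x\in O:\gamma(u,x)\le\gamma(u,v),\ \gamma(v,x)\le\gamma(v,u)\}
$$

*with $\gamma(u,v)<\infty$. The observed node $u$ corresponds to $C(u,u)$.*

*(b) The class $\mathcal T$ contains all learnable polytrees and is closed under restriction.*

*(c) Suppose that a class of reduced DAGs has both properties in (b), and that nonisomorphic members never share a discrepancy. Then it is contained in $\mathcal T$.*

The proof is in appendix C. Parts (a) and (b) imply theorem 4 of EKC.

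**Example 2.** Order the intervals of $\{1,\dots,m\}$ by inclusion and observe the singletons. The Hasse diagram belongs to $\mathcal T$ and has $\binom m2$ hidden nodes. A learnable polytree has at most $m-1$, as a count of its arrows shows.

## 6 Discrepancy Measure for Latent Directed Information Graphs

**Definition 7.** *A system following $G$ is faithful if $I(X_u^{s+1};X_v^{t+1})>0$ whenever $u\neq v$, $s,t<n$, and the probes $(u,s),(v,t)$ are linked.*

This hypothesis takes the place of the sibling resemblance property of EKC. We do not claim that either implies the other.

**Example 3.** Let the variables take values $\pm1$, with

$$
\mathbb E[X_{v,t}\mid\text{past}]=a_vX_{v,t-1}+\sum_{w\to v}a_{wv}X_{w,t-\ell(w,v)} .
$$

Terms with nonpositive time index are omitted. Assume that $a_v\ge0$, that $a_{wv}\ge\lambda$ for some $0<\lambda<1$, and that $a_v+\sum_wa_{wv}<1$.

**Theorem 3.** *Let a system follow an arbitrary network $G$.*

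*(a) If $(u,s)$ and $(v,t)$ are not linked, then $I(X_u^{s+1};X_v^{t+1})=0$.*

*(b) In example 3, if $(u,s)$ and $(v,t)$ are linked, some variable in $X_u^{s+1}$ and some variable in $X_v^{t+1}$ have covariance at least $\lambda^{s+t}$.*

*(c) For finite alphabets with at least two letters each, Lebesgue almost every choice of kernels in equation 3.1 is faithful.*

The proof is in appendix D. Thus, for a faithful system and within the horizon, $\gamma_t(u,v)$ is the directed measure of EKC computed with $X_v$ stopped at time $t+1$. Theorems 1 and 3 give the following.

**Corollary 1.** *Suppose that a faithful system follows $G\in\mathcal G(\delta,6\delta+1)$, with lags at most $\Lambda\le\delta$ and $n\ge\delta+\Lambda+1$. Then the pairwise laws of the first $\delta+\Lambda+1$ observed time steps determine $G$ within this class. No faithful system with the same observed law has fewer hidden processes.*

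The next theorem shows that no method can improve the cycle condition.

**Theorem 4.** *For every $\delta\ge1$, the class $\mathcal G(\delta,6\delta)$ contains two nonisomorphic networks with unit lags and the following property. For every $n\ge2$, they are the directed information graphs of positive, strictly causal, faithful systems whose observed processes have the same joint law.*

The proof is in appendix E.

## 7 Sample Complexity for Empirical Estimator

Let the observed variables take values in a finite alphabet $\mathcal X$, and set $n=\delta+\Lambda+1$. For prefixes $A,A'$ of two distinct observed processes, put

$$
\Delta(A,A')=\|P_{A,A'}-P_A\otimes P_{A'}\|_1 .
$$

Let $\rho>0$ be a lower bound on the nonzero values of $\Delta$ for prefixes of length at most $n$. Declare two probes with distinct centers linked when the empirical value $\hat\Delta$ of their prefixes exceeds $\rho/2$.

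**Theorem 5.** *Under the hypotheses of corollary 1, algorithm 1 recovers $G$ with probability at least $1-\eta$ from*

$$
M\ge72\rho^{-2}\big(|\mathcal X|^{2n}\ln2+\ln(m^2/\eta)\big)
$$

*independent trajectories.*

**Proof.** Let $P$ be the law of $(X_u^n,X_v^n)$. Hoeffding's inequality and a union bound over events give

$$
\mathbb P\big(\|\hat P-P\|_1\ge\rho/6\big)\le2^{|\mathcal X|^{2n}}e^{-M\rho^2/72}\le\eta/m^2 .
$$

With probability at least $1-\eta$, no pair $u,v$ has such a deviation. Marginalization does not increase $\ell_1$ distance, so then $|\hat\Delta-\Delta|<3(\rho/6)$ for all prefixes. Every link is decided correctly, and theorem 1 applies. ∎

**Corollary 2.** *Consider example 3 on a learnable polytree with $m\ge2$ observed nodes and lags at most $\Lambda$. The polytree is recovered with probability at least $1-\eta$ from $m^{O(\Lambda\log(2/\lambda))}\log(2/\eta)$ trajectories of length $\Lambda(2+\lfloor\log_2m\rfloor)+1$.*

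**Proof.** The covariance of $\pm1$-valued functions of $A$ and $A'$ is at most $\Delta(A,A')$. By theorem 3(b), we may take $\rho=\lambda^{2(n-1)}$. Now apply lemma 1 and theorem 5. ∎

For comparison, take an observed directed path with unit lags, $a_v=0$, and $a_{wv}=\lambda$. The full matrix used by EKC requires trajectories of length at least $m$. Their threshold $\rho^*$ is at most $\lambda^{2(m-1)}$ nats, so their sample bounds are exponential in $m$.

## 8 Conclusion

The times at which processes become pairwise dependent identify latent networks well beyond polytrees. For faithful systems, the class $\mathcal G(\delta,g)$ is identifiable from the observed law exactly when $g>6\delta$. When only an ordinal discrepancy matrix is available, $\mathcal T$ is the largest learnable extension of the polytrees that is closed under restriction.

## Appendix A: Proof of Lemma 2

Consider two paths from $h$ that begin with arrows to different children $c,c'$. Suppose that a walk avoiding $h$ joins their other ends. Together they give a walk from $c$ to $c'$ avoiding $h$, and hence a path from $c$ to $c'$ avoiding $h$. Adding the two arrows from $h$ gives a cycle. The two paths and the walk therefore have total length greater than $6\delta$. This proves (b).

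For (a), the depth condition gives an observed $a$ with $d(h,a)\le\delta$. Fix any such $a$ and a shortest path to it. Let $c'$ be a child of $h$ other than the first child on this path. Some directed path of length at most $\delta$ starts with $h\to c'$ and ends at an observed node $b$. By the preceding paragraph, applied to the trivial walk at $b$, a shortest path from $h$ to $b$ also starts with $h\to c'$. So $(a,b)$ is a fork.

For (c), join four shortest paths to form the walk

$$
a\leftarrow\cdots\leftarrow x\to\cdots\to c\leftarrow\cdots\leftarrow y\to\cdots\to b .
$$

Since $d(y,b)+d(h,b)\le2\delta$, part (b) shows that this walk visits $h$. If $h$ lies on either path to $c$, we are done. If it lies on the path from $x$ to $a$, then $d(x,a)\le d(h,a)$ forces $h=x$. Likewise, if it lies on the path from $y$ to $b$, then $h=y$. The conclusion holds in each case. ∎

## Appendix B: Proof of Theorem 1

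For $w\in V$, define the clique

$$
K_w=\{(u,s)\in\Omega:d(w,u)\le s\}.
$$

**Step 1: Each node has a pair of probes that identifies it.** We find $\alpha_w,\beta_w\in\Omega$ such that

$$
B(\alpha_w)\cap B(\beta_w)=\{w\},\qquad N(\alpha_w,\beta_w)=K_w. \tag{B.1}
$$

If $w$ is observed, take $\alpha_w=\beta_w=(w,0)$.

If $w$ is hidden, choose a fork $(a,b)$ at $w$ and take $\alpha_w=(a,d(w,a))$ and $\beta_w=(b,d(w,b))$. A node $x$ in both balls gives a walk from $a$ to $b$ of length at most $2\delta$, formed by two shortest paths from $x$. By lemma 2(b), one of these paths visits $w$. Since $x$ is no farther than $w$ from either endpoint, $x=w$.

Clearly $K_w\subseteq N(\alpha_w,\beta_w)$. Conversely, let $(c,t)\in N(\alpha_w,\beta_w)$. Choose $x\in B(\alpha_w)\cap B(c,t)$ and $y\in B(\beta_w)\cap B(c,t)$. Each of the four terms in lemma 2(c) is at most $\delta$, so $d(w,c)\le t$. This proves equation B.1. In particular,

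$$
\text{a probe in }\Omega\text{ linked to all of }K_w\text{ belongs to }K_w. \tag{B.2}
$$

**Step 2: The nodes are correct.** By equation B.1, the sets $K_w$ are distinct, and the algorithm creates each of them. Conversely, suppose that $N(\alpha,\beta)$ is a clique, and choose $w\in B(\alpha)\cap B(\beta)$. Then $K_w\subseteq N(\alpha,\beta)$, and equation B.2 gives equality. Finally, $(u,0)\in K_w$ holds only for $w=u$.

**Step 3: Every true arrow is inserted.** Let $w\to z$ have lag $k$. The depth condition gives an observed $a$ with $d(z,a)+k\le\delta$, so test (i) holds. If $(b,q)\in K_z$, then $w\in B(b,q+k)$, so test (ii) holds.

**Step 4: If $K_w\to K_z$ is inserted with lag $k$, then $d(w,z)\le k$.** If $z$ is observed, apply test (ii) to $(z,0)$. Since $k\le\delta$, equation B.2 gives $(z,k)\in K_w$, as required.

Now let $z$ be hidden. By test (i), there is an observed $a$ such that $p=d(z,a)$ satisfies $p+k\le\delta$. Test (ii) and equation B.2 give

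$$
d(w,a)\le p+k. \tag{B.3}
$$

Extend $a$ to a fork $(a,b)$ at $z$, and put $q=d(z,b)\le\delta$. We claim that

$$
d(w,b)\le q+k. \tag{B.4}
$$

If $w$ is observed, this holds because $(b,q+k)$ is linked to $(w,0)$.

If $w$ is hidden, equation B.3 and lemma 2(a) give a fork $(a,a')$ at $w$. By test (ii), there is a node $y\in B(a',d(w,a'))\cap B(b,q+k)$. Choose $x$ as follows:

- If $d(w,a)\ge p$, take $x=z$.
- Otherwise, use test (ii) to take $x\in B(a,d(w,a))\cap B(b,q+k)$.

In both cases,

$$
d(x,a)\le d(w,a),\qquad d(x,b)\le q+k,\qquad d(w,a)+d(x,a)+d(x,b)\le2p+q+k .
$$

Adding $d(y,b)$ to the last sum gives at most $2(p+k)+2q\le4\delta$. Lemma 2(c), applied to the fork $(a,a')$ at $w$ with $c=b$, proves equation B.4.

Shortest paths from $w$ to $a$ and $b$ now form a walk from $a$ to $b$. Its length plus $p+q$ is at most $2(p+k)+2q\le4\delta$. By lemma 2(b), one of these paths visits $z$. Hence $d(w,z)$ equals $d(w,a)-p$ or $d(w,b)-q$, and both are at most $k$.

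**Step 5: The output is correct.** Steps 3 and 4 give $\hat d(K_w,K_z)=d(w,z)$. Distinct nodes $w,z$ are joined by a nonredundant arrow $w\to z$ exactly when $d(w,z)$ is finite and no third node lies on a shortest path from $w$ to $z$. The lag is then $d(w,z)$. This is the final test of the algorithm. There are at most $|\Omega|^2=m^2(\delta+1)^2$ nodes, so the running time is polynomial.

**Step 6: Minimality.** Let $G'$ be any network with the same links on $\Omega$. For each $w\in V$, choose a node $\varphi(w)$ of $G'$ in the $G'$-balls of both $\alpha_w$ and $\beta_w$. If $\varphi(w)=\varphi(z)$, then $\alpha_z,\beta_z\in N(\alpha_w,\beta_w)=K_w$. In $G$, this means that $w\in B(\alpha_z)\cap B(\beta_z)=\{z\}$. So $\varphi$ is injective, and $G'$ has at least $|V|$ nodes. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** Let $D(w)=\{x\in O:w\succeq x\}$. We first show that $C(u,v)=D(u\vee v)$.

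If $x\in D(u\vee v)$, then $\gamma(u,x)\le f_u(u\vee v)=\gamma(u,v)$, and similarly for $v$. So $x\in C(u,v)$.

Conversely, let $x\in C(u,v)$. All three pairwise LCAs exist, so one of them is an ancestor of $u,v,x$. If it is $u\vee v$, we are done. Otherwise, by symmetry, assume $u\vee x\succeq u\vee v$. Since $\gamma(u,x)\le\gamma(u,v)$ and $f_u$ is strictly increasing, these two nodes coincide. So $x\in D(u\vee v)$.

Next, let $w$ be any node. It is an LCA of some nonempty $S\subseteq O$. Choose $u,v\in S$ with $u\vee v$ maximal. For each $x\in S$, condition 2 of definition 6 and maximality give $u\vee v\succeq x$. Thus $u\vee v$ is a common ancestor of $S$ below $w$, and $w=u\vee v$.

Finally, $D(u\vee v)\subseteq D(z)$ holds exactly when $z\succeq u\vee v$. Hence $w\mapsto D(w)$ is an order isomorphism onto the sets $C(u,v)$.

**Part (b).** In a polytree, two nodes have a common ancestor exactly when the path between them has no collider, that is, no node at which two arrowheads meet. The top of that path is then their unique LCA. In a learnable polytree, a hidden node is the LCA of observed descendants of two different children. So the polytree is reduced.

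Suppose that $u,v,x$ have pairwise common ancestors, and let $z$ be the node common to their three connecting paths. At most one of the three branches at $z$ begins with an arrow into $z$. So two of the nodes, say $v$ and $x$, are descendants of $z$. Since $u\vee v\succeq z$, condition 2 holds.

A restriction preserves the LCAs of subsets of $O'$ and the order among them. It therefore preserves membership in $\mathcal T$.

**Part (c).** Let $G$ belong to such a class. Suppose that $u,v$ have at least two LCAs. The restriction to $\{u,v\}$ consists of these two nodes and at least two common parents. Giving each parent the value $1$ under $f_u$ and $f_v$ yields a discrepancy shared with the polytree $u\leftarrow h\to v$. This is a contradiction, so condition 1 holds.

Suppose that condition 2 fails for $u,v,x$. These nodes are then pairwise incomparable, and so are their three pairwise LCAs. The restriction to $\{u,v,x\}$ consists of these six nodes and any LCAs of the triple. The latter are mutually incomparable and lie strictly above the pairwise LCAs. Give the pairwise LCAs the value $1$ and the LCAs of the triple the value $2$. Every off-diagonal discrepancy is then $1$. A hidden node with three observed children has the same discrepancy, which is again a contradiction. ∎

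## Appendix D: Proof of Theorem 3

**Part (a).** Equation 3.1 is a Bayesian network on the variables $X_{w,\tau}$. Every ancestor of a variable in $X_u^{s+1}$ belongs to a process in $B(u,s)$. If the two balls are disjoint, the prefixes have disjoint ancestral sets. The law on the union of these sets is the product of their kernels, so the two sets are independent.

**Part (b).** The innovations $\varepsilon_{v,t}=X_{v,t}-\mathbb E[X_{v,t}\mid\text{past}]$ are centered and pairwise uncorrelated. Each $\varepsilon_{w,1}$ has variance one. Unrolling the recursion writes every variable as a linear combination of innovations with nonnegative coefficients. The coefficient of $\varepsilon_{w,1}$ in $X_{u,d(w,u)+1}$ is at least $\lambda^{d(w,u)}$. For $w\in B(u,s)\cap B(v,t)$, it follows that

$$
\operatorname{Cov}\big(X_{u,d(w,u)+1},\,X_{v,d(w,v)+1}\big)\ge\lambda^{s+t}.
$$

**Part (c).** We use the polynomial argument of Meek (1995). Map each alphabet onto $\{\pm1\}$. The covariance above, computed for the mapped variables, is a polynomial in the kernel entries. It is nonzero when example 3 is realized on two letters of each alphabet. Its zero set in the product of simplices is therefore null. There are finitely many pairs of probes to consider. ∎

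## Appendix E: Proof of Theorem 4

We first construct two networks with the same links, and then give them a common observed law. All lags are one, and observed nodes have no children.

For $\delta=1$, take three observed nodes. The first network has one hidden parent of all three. The second has a separate hidden parent for each pair. Both lie in $\mathcal G(1,6)$, and they have the same links. In steps 1 to 5, assume $\delta\ge2$.

**Step 1: A tree.** Build a directed tree $T$ whose nodes have levels and counters. The root has level $1$ and counter $\delta-1$. A node is a leaf if its counter is $0$ or its level is $2\delta$. Any other node, with counter $c$, has two children on the next level, with counters $c-1$ and $\delta-1$.

Every node reaches a leaf within $\delta-1$ steps. Let $I$ be the set of leaves, so that $|I|\ge2$, and let $l_i$ be the level of leaf $i$. The sum of level and counter never decreases along an arrow, so $l_i\ge\delta$.

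Let distinct leaves $i,i'$ have their LCA at level $k$. One of them descends from the child with counter $\delta-1$, so its level is at least $\min\{k+\delta,2\delta\}$. The other has level at least $\max\{\delta,k\}$. Therefore

$$
l_i+l_{i'}-k\ge2\delta. \tag{E.1}
$$

**Step 2: A group.** Consider a group generated by a set $A$ of involutions. A *coset cycle* of length $r\ge2$ is a cyclic sequence $(\pi_s,A_s)_{s\in\mathbb Z_r}$, with $A_s\subseteq A$, such that for all $s$,

$$
\pi_{s+1}\in\pi_s\langle A_s\rangle,\qquad
\pi_s\langle A_{s-1}\cap A_s\rangle\cap\pi_{s+1}\langle A_s\cap A_{s+1}\rangle=\emptyset .
$$

We use the following theorem (Otto, 2012; see also Otto, 2018, section 5). *For every $L\ge2$, every finite group generated by involutions $A$ is the image, under a generator-preserving homomorphism, of a finite group generated by involutions $A$ that has no coset cycle of length at most $L$.*

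Apply it to $(\mathbb Z_2)^{I\times I}$ with $L=3\delta$. We obtain a finite group $\Pi$ with involutive generators $e_{ij}$, and a sign homomorphism that sends each generator to $-1$. Put

$$
R_i=\langle e_{ij}:j\in I\rangle,\qquad S_j=\langle e_{ij}:i\in I\rangle .
$$

The absence of coset cycles of length two gives

$$
R_i\cap S_j=\{1,e_{ij}\},\qquad R_i\cap R_{i'}=\{1\}\quad(i\ne i'). \tag{E.2}
$$

**Step 3: The networks.** The observed nodes are the *left* nodes $(i,\pi R_i)$ and, separately, the *right* nodes $(j,\pi S_j)$. For each $\pi\in\Pi$, take a left and a right copy of $T$. Identify leaf $i$ of the left copy with $(i,\pi R_i)$, and leaf $j$ of the right copy with $(j,\pi S_j)$. All other nodes are hidden.

To form $G^+$, add a hidden *top node* $h_\pi$ for each $\pi$ of positive sign, with arrows to the roots of its two copies. Form $G^-$ in the same way from the elements of negative sign. Both networks contain all the copies of $T$.

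Every hidden node has two children, and the depth is at most $\delta$. The top nodes are the only nodes with descendants on both sides. By equation E.2, the observed descendants of $h_\pi$ determine $\pi$. Hence $G^+$ and $G^-$ are not isomorphic.

**Step 4: The links agree.** Distances from nodes other than top nodes are the same in both networks. Suppose that $h_\pi$ lies in two balls. If their centers are on the same side, the root of the corresponding copy also lies in both. Otherwise, the centers are $(i,\pi R_i)$ and $(j,\pi S_j)$ for some $i,j$. The top node $h_{\pi e_{ij}}$ of the other network has the same distances $l_i,l_j$ to these centers.

**Step 5: Every cycle has length at least $6\delta$.** A top node with its two copies forms a tree, as does a copy without a top node. These trees meet only in observed leaves. The observed nodes on a cycle therefore divide it into at least two segments, each joining distinct leaves of one such tree.

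Call a segment *crossing* if it visits a top node. Exactly these segments change sides, so their number is even. Each has length at least $2\delta$, which settles the case of four or more.

Suppose that there is no crossing segment. By symmetry, assume that the segments lie in left copies $\pi_1,\dots,\pi_r$. Segments $s$ and $s+1$ meet at a node $(i_s,\pi_sR_{i_s})=(i_s,\pi_{s+1}R_{i_s})$. A leaf has only one neighbor in each copy, so $\pi_s\ne\pi_{s+1}$. The ends of a segment are distinct leaves, so $i_s\ne i_{s+1}$. The generating sets of $R_{i_s}$ and $R_{i_{s+1}}$ are thus disjoint, and we have a coset cycle. It follows that $r>3\delta$. Each segment has length at least two, so the cycle is longer than $6\delta$.

Suppose that there are two crossing segments, through $h_\pi$ and $h_{\pi'}$. These nodes divide the cycle into a left arc and a right arc. Attach a node of level $0$ above the root of $T$. Each arc projects to a closed walk of equal length that starts at this node and visits a leaf. So each arc has length at least $2\delta$.

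If each arc contained only one observed node, then $\pi^{-1}\pi'\in R_i\cap S_j$ for some $i,j$. This contradicts equation E.2, because $\pi$ and $\pi'$ are distinct and have equal signs. One arc therefore contains a whole segment, and its projection visits distinct leaves $i,i'$. It traverses every edge on the routes to these leaves at least twice. By equation E.1, its length is at least $4\delta$. The cycle has length at least $6\delta$.

**Step 6: A common observed law.** This step applies to every $\delta\ge1$. Consider one or two directed paths from a node $w$ that share only $w$. A *channel* on these paths gives each of their nodes one new $\pm1$ coordinate:

- At $w$, the coordinate is a sequence of independent fair signs.
- At any other node, it starts with an independent fair sign. At each later time, it equals the predecessor's previous value multiplied by an independent sign of mean $1/2$.

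Different channels are independent.

Take each unordered pair of distinct observed nodes $u,v$, and each coordinatewise minimal $(s,t)$ for which $(u,s)$ and $(v,t)$ are linked. In each network, choose $w$ in both balls. By minimality, shortest paths from $w$ to $u$ and $v$ have lengths $s$ and $t$ and share only $w$. Install a channel on them. The joint law of its two observed coordinates depends only on $(s,t)$, so it is the same in both networks. These coordinates have covariance $2^{-s-t}$ at times $s+1$ and $t+1$, which gives faithfulness.

Also install a channel on each single arrow, so that every arrow carries positive causally conditioned directed information. At an observed head, this adds a sequence of independent fair signs that is independent of all other observed coordinates. Pad the observed processes with further such sequences until their numbers agree in the two networks.

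Both systems follow their networks with strictly positive kernels, and their directed information graphs are exactly these networks. Their observed processes have the same joint law. ∎
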